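# A Testing Theorem for Analytic Networks with Bisimulation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation functions were composed in order to verify large networks by simulation, but the number of simulations in a covering argument grows exponentially with the number of inputs. We show that covering is unnecessary for input-affine networks that are started at rest, have bounded in-degree and uniformly analytic components, and satisfy a uniform small gain condition. If the outputs of two such networks differ by $\varepsilon$ for some bounded measurable input at some time, then they differ by at least $\varepsilon^{C}$ on average under an explicit random input of duration $O(\log(1/\varepsilon))$. A single simulation shows a difference of $\varepsilon^{C\log\log(8/\varepsilon)}$ with probability at least $1/2$. The constant $C$ depends neither on the interconnection graphs nor on the numbers of states, inputs and outputs. For quadratic networks, the small gain condition is a computational threshold. Below unit gain, approximate bisimilarity is decidable in polynomial time up to a fixed power of the precision. At unit gain, it is NP-hard for every power.

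## 1 Introduction

Large circuits are validated by simulation: two designs are compared on a few stimuli, and are then trusted to agree on all others. Bisimulation functions [2] make part of this practice rigorous, since they let one simulation certify a tube of trajectories [3]. Girard [1] showed how to compose them under a small gain condition, with the verification of large analog circuits as the intended application. However, composition does not reduce the number of tubes needed to cover all behaviors. Later compositional methods work on models of the individual subsystems [4, 5], and superposition avoids covering when the system is linear [6].

This paper asks how many simulations are needed for a nonlinear network seen only through its ports. We consider input-affine networks of bounded in-degree, with uniformly analytic components and a bisimulation function comparable to the maximum norm. Let $d$ be the largest output difference between two such networks started at rest, over all times and all measurable inputs with values in the unit cube. We prove the following.

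- If $d\ge\varepsilon$, a random simulation reveals a difference whose size is bounded below in terms of $\varepsilon$ and the uniform bounds on the networks, whatever their size (Theorem 1).
- For $m$ inputs, one set of $\varepsilon^{-O(1)}\log(2m)$ simulations determines the entire input-output behavior of every such network within $\varepsilon$ (Theorem 2).
- For quadratic networks of fixed gain below one, $d\ge\varepsilon$ can be told from $d\le\varepsilon^C$ in polynomial time, for some $C$. At gain one this is NP-hard for every $C$. Some power loss is needed even below gain one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).
- If analyticity is replaced by bounds on finitely many derivatives, testing can require a simulated time exponential in a power of $1/\varepsilon$ (Theorem 4).

The closest earlier results concern universal inputs. Sussmann [7] and Sontag and Wang [8] showed that a single input can separate analytic systems. Sontag [9] showed that $2r+1$ generic experiments suffice for an analytic family with $r$ parameters, and Boullé et al. [10] study identification from one random input. These are statements about exact data, and give no lower bound on the observed difference that is uniform over networks. Finite sample bounds are known for linearly parameterized analytic models [11]. To my knowledge, no size-independent bound was known for networks with hidden states and an unknown graph.

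Several ideas are borrowed. Theorems 1 and 2 are modelled on polynomial identity testing [12, 13]. Combining analytic continuation with the enumeration of connected subgraphs is the method of Barvinok [14] and Patel and Regts [15]. Sparse Taylor and Legendre expansions are used for parametric equations by Cohen, DeVore and Schwab [16]. The main new estimate is Lemma 3, which localizes the nonlinear response simultaneously in the network, in time and in frequency.

Section 2 describes the networks. Section 3 proves the testing results, and Section 4 examines the roles of small gain and analyticity.

## 2 Compositional Modelling of Analytic Networks

Throughout, $\|\cdot\|$ is the maximum norm on real or complex vectors, or the induced matrix norm. Written coordinate by coordinate, an interconnection of input-affine subsystems has the form

$$
\Sigma:\quad \dot x_i=f_i(x)+\sum_{l\in L_i}g_{il}(x)\,u_l\quad(1\le i\le n),\qquad y_o=h_o(x),
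$$

where $o$ ranges over a finite set of outputs. An input is *admissible* if it is measurable and takes values in $[-1,1]^m$.

**Definition 1.** The system $\Sigma$ is an *analytic network* with parameters $(\Delta,M,r)$ if the following hold.

1. A compact convex set $X\subset\mathbb R^n$ with nonempty interior is forward invariant under all admissible inputs.
2. The functions $f_i$ and $g_{il}$ depend only on the states indexed by a set $N_i$, and $h_o$ depends only on those indexed by a set $N^o$. Each of $N_i$, $L_i$ and $N^o$ has at most $\Delta$ elements.
3. All these functions extend holomorphically to $\{z\in\mathbb C^n:\operatorname{dist}(z,X)<r\}$, with modulus at most $M$.

Feedback loops are allowed, and a state or an input may feed any number of equations. Polynomial, exponential and sigmoidal components are covered.

## 3 Testing of Approximate Bisimilarity

We first recall bisimulation functions, then expand the output of a network in a power series, and finally prove the testing results.

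### 3.1 Bisimulation functions

We adapt the definition of [1]. We use the maximum norm and Lipschitz functions, since a function comparable to $\|x-x'\|$ cannot be smooth on the diagonal.

**Definition 2.** A Lipschitz function $V:X\times X\to\mathbb R^+$ is a *bisimulation function* with constants $\kappa\ge1$, $\lambda>0$ if

$$
\|x-x'\|\le V(x,x')\le\kappa\|x-x'\|
$$

and, for some $\gamma\ge0$, almost everywhere along any two trajectories in $X$ with admissible inputs,

$$
\tfrac{d}{dt}V\le-\lambda V+\gamma\|u-u'\|.
$$

We write $\mathcal C=\mathcal C(\Delta,M,r,\kappa,\lambda)$ for the class of analytic networks, of all sizes, that have such a function.

Membership in $\mathcal C$ can be checked compositionally, by the following standard variant of the theorem of [1] (see also [17]).

**Proposition 1.** *Split the state into blocks $x^a$. Suppose that Lipschitz functions $V_a(x^a,x'^a)$ satisfy $\|x^a-x'^a\|\le V_a\le\kappa_0\|x^a-x'^a\|$ and*

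$$
\tfrac{d}{dt}V_a\le-\lambda_aV_a+\sum_{b\ne a}\gamma_{ab}\|x^b-x'^b\|+\gamma_a\|u-u'\|,
$$

*with $\lambda_a>0$ and nonnegative gains. Suppose also that there are weights $p_a\in[1,\bar p]$ and $\Gamma<1$ such that*

$$
\sum_{b\neq a}\gamma_{ab}\,p_a/p_b\le\Gamma\lambda_a\quad\text{for all }a. \tag{1}
$$

*Then $V=\max_ap_aV_a$ is a bisimulation function with $\kappa=\bar p\kappa_0$ and $\lambda=(1-\Gamma)\min_a\lambda_a$.*

*Proof:* At almost every time, $\dot V=p_a\dot V_a$ for an index $a$ attaining the maximum. Since $\|x^b-x'^b\|\le V/p_b$, we get $\dot V\le-(1-\Gamma)\lambda_aV+p_a\gamma_a\|u-u'\|$. ∎

For two blocks, suitable weights exist exactly when $\gamma_{12}\gamma_{21}<\lambda_1\lambda_2$, which is the condition of [1].

From now on, $K$, $C$ and $c$, with or without subscripts, are positive constants depending only on the five parameters of $\mathcal C$. The value of $K$ may change from line to line.

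Let $\Sigma\in\mathcal C$. For each admissible input, the flow from time $s$ to time $t$ is Lipschitz on $X$ with constant $\kappa e^{-\lambda(t-s)}$. This bounds its derivative in the interior of $X$, and hence on $X$ by continuity. The transition matrix of the linearization along any admissible trajectory therefore satisfies

$$
\|\Phi(t,s)\|\le\kappa e^{-\lambda(t-s)}. \tag{2}
$$

By the contraction principle, $\Sigma$ has a unique equilibrium in $X$ for $u=0$. We call it the *rest state* and translate it to the origin. All simulations start at rest. For networks with the same inputs and outputs, put

$$
d(\Sigma,\Sigma')=\sup_{u\text{ admissible}}\ \sup_{t\ge0}\|y(t)-y'(t)\|.
$$

The pairs of states reached under a common input form an approximate bisimulation relation [2] of precision $d(\Sigma,\Sigma')$, with inputs as labels. No such relation containing the pair of rest states has a smaller precision.

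### 3.2 Expansion of the output

We shift time so that the output is observed at time $0$. Inputs are then defined on $(-\infty,0]$ and vanish in the distant past. We write $y[u]$ for the output at time $0$.

**Lemma 1.** *There is $\delta>0$, depending only on the parameters of $\mathcal C$, such that for every admissible $u$ the function $z\mapsto y_o[zu]$ extends holomorphically to $\Omega=\{z:\operatorname{dist}(z,[-1,1])<\delta\}$, with modulus at most $M$.*

*Proof:* Let $s\in[-1,1]$ and $|z-s|<\delta$. Let $x$ be the trajectory for $su$, and let $x+p$ be the complex solution for $zu$. While $\|p\|\le r/2$, we have $\dot p=A(t)p+R$, where $A(t)$ is the Jacobian along $x$. Cauchy's estimate on the complex line through $x$ in the direction $p$ gives $\|R\|\le K(\|p\|^2+\delta)$. By (2),

$$
\|p(t)\|\le K_0\Big(\sup_{t'\le t}\|p(t')\|^2+\delta\Big).
$$

Choose $\delta$ with $2K_0\delta\le r/2$ and $4K_0^2\delta<1$. Then $\|p\|$ never reaches $2K_0\delta$. The solution thus exists up to time $0$ for all $z\in\Omega$, and depends holomorphically on $z$. ∎

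We use Haar coordinates for inputs. On each window $W_k=[-k-1,-k]$, $k\ge0$, the function of level $0$ is the indicator of $W_k$. For $j\ge1$, each dyadic subinterval of length $2^{1-j}$ carries a function of level $j$, equal to $1$ on its first half and $-1$ on its second half.

Placing these functions in each of the $m$ input channels gives a family $(\chi_\nu)_{\nu\in\mathcal E}$. Let $j(\nu)$ be the level of $\nu$. Let $\mathcal E_T$ consist of the $mT2^T$ indices with window $k<T$ and level at most $T$.

For finitely supported $\theta$, put $u_\theta=\sum_\nu\theta_\nu\chi_\nu$, and consider the Taylor series at the origin

$$
y_o[u_\theta]=\sum_\alpha c_\alpha\theta^\alpha. \tag{3}
$$

Each $c_\alpha$ can be computed using any finite set of variables containing the support of $\alpha$.

The *dependency graph* is a directed graph whose vertices are the output $o$, the pairs $(i,k)$, and the indices $\nu$. Its arcs go:

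- from $o$ to $(i,0)$, for $i\in N^o$;
- from $(i,k)$ to $(i,k+1)$, and to $(i',k)$ for $i'\in N_i$;
- from $(i,k)$ to the index of level $0$ in window $k$ and channel $l$, for $l\in L_i$;
- from $\nu$ to the indices of the next level in the same channel whose support lies in that of $\nu$.

Its out-degree is at most $D=2\Delta+1$. Let $\ell_v(\alpha)$ be the least number of arcs in a subgraph in which every $\nu$ with $\alpha_\nu>0$ can be reached from the vertex $v$. It is infinite if there is no such subgraph. Define the *cost*

$$
w_v(\alpha)=\sum_\nu(1+j(\nu))\alpha_\nu+\ell_v(\alpha).
$$

The cost is nondecreasing in $\alpha$. Taking unions of subgraphs gives

$$
w_v(\alpha+\beta)\le w_v(\alpha)+w_v(\beta),\qquad w_v(\alpha)\le\operatorname{dist}(v,v')+w_{v'}(\alpha). \tag{4}
$$

The next two lemmas say that few monomials are cheap, and that the expensive ones contribute little.

**Lemma 2.** *For every integer $b\ge1$, at most $2^{(D+2)(b+1)}$ multi-indices satisfy $w_o(\alpha)\le b$.*

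*Proof:* The support of $\alpha$ lies in a tree rooted at $o$ with at most $b+1$ vertices. The tree is specified by listing, in breadth-first order, which outgoing arcs each vertex keeps. This takes at most $D(b+1)$ bits. Each tree supports at most $\binom{2b+1}{b}\le4^{b+1}$ multi-indices of degree at most $b$. ∎

**Lemma 3.** *There are $\rho,\eta>0$, depending only on the parameters of $\mathcal C$, such that*

$$
\sum_\alpha|c_\alpha|\,\rho^{|\alpha|}e^{\eta w_o(\alpha)}\le K,
$$

*with the convention $0\cdot\infty=0$.*

*Proof:* Keep only the variables in $\mathcal E_T$, and work in the algebra of polynomials modulo terms of degree greater than $Q$. All bounds will be independent of $T$ and $Q$.

In this proof, $x_i(t)$ denotes the Taylor polynomial of the state. It has no constant term, and it solves the differential equation with $f_i$ and $g_{il}$ replaced by their Taylor series. For $p=\sum p_\alpha\theta^\alpha$ and for a vector $x$ of such polynomials, set

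$$
|p|_v=\sum_\alpha|p_\alpha|\rho^{|\alpha|}e^{\eta w_v(\alpha)},\qquad \|x\|_k=\max_i|x_i|_{(i,k)}.
$$

By (4), $|pp'|_v\le|p|_v|p'|_v$ and $|p|_v\le e^{\eta\operatorname{dist}(v,v')}|p|_{v'}$.

For $t\in W_k$, the polynomial $x_i(t)$ involves only variables reachable from $(i,k)$. Its finitely many coefficients are Lipschitz in $t$. Hence the quantities

$$
a=\max_{k<T}\sup_{t\in W_k}\|x(t)\|_k,\qquad
H=\max_{k<T}\sup_{\substack{s,t\in W_k\\ s<t}}\frac{\|x(t)-x(s)\|_k}{(t-s)^{3/4}}
$$

are finite, depend continuously on $\rho$, and vanish at $\rho=0$.

*Step 1: the linear part.* Let $A$ be the Jacobian of $f$ at $0$, and let $d_{ii'}$ be the distance from $(i,k)$ to $(i',k)$. The matrix norms

$$
\|B\|_{(\tau)}=\max_i\sum_{i'}|B_{ii'}|e^{\tau d_{ii'}}
$$

are submultiplicative, and $\|Bx\|_k\le\|B\|_{(\eta)}\|x\|_k$.

Sparsity and Cauchy's estimate give $\|A\|_{(1)}\le K$, so $\|e^{At}\|_{(1)}\le e^{Kt}$. Combining this with (2) by Hölder's inequality in each row gives

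$$
\|e^{At}\|_{(\eta)}\le\kappa\, e^{-(1-\eta)\lambda t+\eta Kt}.
$$

Fix $\eta\le(\log2)/8$ so small that the right side is at most $\kappa e^{-(\lambda/2+\eta)t}$. If $s\le t$, $s\in W_{k'}$, $t\in W_k$ and $k'\ge k$, then $k'-k\le t-s+1$. Therefore

$$
\|e^{A(t-s)}x\|_k\le Ke^{-\lambda(t-s)/2}\|x\|_{k'}. \tag{5}
$$

*Step 2: the input.* Let $l\in L_i$. A variable of channel $l$, window $k$ and level $j$ has cost at most $2(j+1)$ from $(i,k)$. Its norm is thus at most $\rho2^{(j+1)/4}$. At each level, at most two Haar functions have a nonzero integral over a given interval $[s,t]\subset W_k$. Hence

$$
\Big|\int_s^tu_l\Big|_{(i,k)}\le\sum_{j\ge0}2\min(t-s,2^{1-j})\,\rho2^{(j+1)/4}\le K\rho(t-s)^{3/4}. \tag{6}
$$

*Step 3: the nonlinear terms.* Assume that $a+H\le a_0:=\min(1,r/4)$. Then $|x_{i'}(t)|_{(i,k)}\le r/2$ for $i'\in N_i$ and $t\in W_k$. The Taylor series of $f_i$ and $g_{il}$ are majorized by $M\prod_{i'\in N_i}(1-x_{i'}/r)^{-1}$, and $f(0)=0$. On $W_k$ this gives

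$$
\|f(x)\|_k\le Ka,\qquad\|f(x)-Ax\|_k\le Ka^2,\qquad|g_{il}(x)|_{(i,k)}\le K.
$$

It also shows that $t\mapsto g_{il}(x(t))$ has $3/4$-Hölder seminorm at most $KH$ for $|\cdot|_{(i,k)}$.

We use Young's inequality [18]. For paths in a Banach algebra with $3/4$-Hölder seminorms $[G]$ and $[U]$, it states that

$$
\Big|\int_s^tG\,dU-G(s)(U(t)-U(s))\Big|\le2[G][U](t-s)^{3/2}.
$$

Indeed, the dyadic Riemann sums of orders $q$ and $q+1$ differ by at most $2^q[G][U](2^{-q-1}(t-s))^{3/2}$. Together with (6), this shows that $Z(s,t)=\int_s^tg(x)u$ satisfies

$$
\|Z(s,t)\|_k\le K\rho(t-s)^{3/4}\quad\text{for }[s,t]\subset W_k. \tag{7}
$$

The differential equation now gives $H\le K(a+\rho)$.

*Step 4: closing the estimate.* For $t\in W_k$,

$$
x(t)=\int_{-T}^te^{A(t-s)}\big(f(x)-Ax\big)\,ds+\int_{-T}^te^{A(t-s)}g(x)u\,ds.
$$

By (5), the first integral has norm at most $Ka^2$. Split the second over the intervals $[t_0,t_1]=W_{k'}\cap(-\infty,t]$ with $k\le k'<T$. Integration by parts turns each piece into

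$$
e^{A(t-t_1)}Z(t_0,t_1)+\int_{t_0}^{t_1}e^{A(t-s)}AZ(t_0,s)\,ds.
$$

By (5) and (7), its norm is at most $K\rho e^{-\lambda(k'-k)/2}$. Summing gives $a\le K(a^2+\rho)$.

We have shown that $a+H\le a_0$ implies $a+H\le K_1((a+H)^2+\rho)$. Choose $\rho_0$ with $2K_1\rho_0\le a_0$ and $4K_1^2\rho_0<1$. For $\rho\le\rho_0$, the quantity $a+H$ cannot equal $2K_1\rho_0$. By continuity in $\rho$, it stays below this value. In particular,

$$
a\le\min(1,r/4). \tag{8}
$$

The majorant of $h_o$ then gives $|h_o(x(0))|_o\le2^\Delta M$. Let $T$ and $Q$ tend to infinity. ∎

We decrease $\rho$, if necessary, so that $\rho\le\min(1,\delta/2)$. If $u_\theta$ is admissible, then all $|\theta_\nu|\le1$. For $|z|\le\rho$, the series (3) evaluated at $z\theta$ then converges to the function $y_o[zu_\theta]$ of Lemma 1, since the two have the same Taylor series in $z$.

### 3.3 A testing result for analytic networks

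Put $\sigma=\rho/12$ and $s_\nu=\sigma2^{-j(\nu)}$. The *test input* of duration $T$ is

$$
U_T=\sum_{\nu\in\mathcal E_T}s_\nu\xi_\nu\chi_\nu,
$$

where the $\xi_\nu$ are independent and uniform on $[-1,1]$. It is a step function of amplitude at most $2\sigma$. Its law depends on the networks only through $m$ and the parameters of $\mathcal C$.

**Theorem 1.** *There is $C$, depending only on $(\Delta,M,r,\kappa,\lambda)$, with the following property. Let $\Sigma,\Sigma'\in\mathcal C$ have the same inputs and outputs. Let $0<\varepsilon\le1/2$, and suppose that $d(\Sigma,\Sigma')\ge\varepsilon$. Then there is an output $o$ such that, for every integer $T\ge C\log(1/\varepsilon)$,*

$$
\mathbb E\,\big|y_o[U_T]-y_o'[U_T]\big|\ge\varepsilon^{C} \tag{9}
$$

*and*

$$
\mathbb P\Big(\big|y_o[U_T]-y_o'[U_T]\big|\ge\varepsilon^{C\log\log(8/\varepsilon)}\Big)\ge\frac12. \tag{10}
$$

To use the theorem, run $\lceil\log_2(1/\zeta)\rceil$ independent tests, and accept if all output differences are below the threshold in (10). Networks at distance below this threshold are always accepted. Networks at distance at least $\varepsilon$ are accepted with probability at most $\zeta$. The two networks may have different dimensions and different, unknown graphs.

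*Proof:* Choose an output $o$ and an admissible input for which the difference exceeds $\varepsilon/2$. The dyadic averages of this input are admissible and converge to it in $L^1$. By Gronwall's lemma, we may therefore take the input to be $u_{\theta^0}$ with $\theta^0$ finitely supported.

Let $F(\theta)=\sum c_\alpha\theta^\alpha$ now denote the difference of the two series (3), and let $w$ be the minimum of their two costs from $o$. Then $w$ is nondecreasing, $w(\alpha)\ge\sum_\nu(1+j(\nu))\alpha_\nu$, and Lemmas 2 and 3 give

$$
\#\{\alpha:w(\alpha)\le b\}\le K^b\quad(b\ge1),\qquad\sum_\alpha|c_\alpha|\rho^{|\alpha|}e^{\eta w(\alpha)}\le K. \tag{11}
$$

*Step 1: from large to small inputs.* The function $\phi(z)=y_o[zu_{\theta^0}]-y'_o[zu_{\theta^0}]$ is holomorphic on $\Omega$ and bounded by $2M$. Apply the two-constants theorem [19] on $\Omega\setminus\{|z|\le\rho/3\}$. If $\omega\in(0,1)$ is the harmonic measure of the inner circle seen from $1$, then

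$$
\varepsilon/2\le|\phi(1)|\le\Big(\max_{|z|=\rho/3}|\phi(z)|\Big)^{\omega}(2M)^{1-\omega}.
$$

Since $\varepsilon\le1/2$, constants can be absorbed into powers of $\varepsilon$. There is thus a complex $\theta$ with

$$
|\theta_\nu|\le\rho/3\ \text{ for all }\nu,\qquad|F(\theta)|\ge\varepsilon^{C_1}. \tag{12}
$$

A monomial involving an index outside $\mathcal E_T$ has cost greater than $T$. By (11), setting those coordinates to zero changes $F(\theta)$ by at most $Ke^{-\eta T}$. Let $S_T$ be the supremum of $|F|$ over the polydisc of radius $\rho/3$ in the variables of $\mathcal E_T$. If $C$ is large enough, then

$$
S_T\ge\varepsilon^{C_1}/2. \tag{13}
$$

*Step 2: from small to random inputs.* Put $G(\xi)=F((s_\nu\xi_\nu)_{\nu\in\mathcal E_T})$, which is the output difference under the test input, and let $\mu=\mathbb E|G|$. We claim that, for any two networks in $\mathcal C$ and any $T$,

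$$
S_T\le K\mu^c. \tag{14}
$$

Let $P_q$ be the Legendre polynomials, normalized by $P_q(1)=1$, and set

$$
Q_\beta(\theta)=\prod_\nu s_\nu^{\beta_\nu}P_{\beta_\nu}(\theta_\nu/s_\nu).
$$

Laplace's integral formula gives $|P_q(z)|\le(2|z|+1)^q$. Hence $|Q_\beta|\le\rho^{|\beta|}$ on the polydisc.

The recurrence $(2q+1)tP_q=(q+1)P_{q+1}+qP_{q-1}$ shows that $t^q$ is a convex combination of $P_0,\dots,P_q$. Consequently,

$$
\theta^\alpha=\sum_{\beta\le\alpha}\pi_{\alpha\beta}\,s^{\alpha-\beta}Q_\beta(\theta),\qquad\pi_{\alpha\beta}\ge0,\quad\sum_\beta\pi_{\alpha\beta}=1.
$$

Since $s_\nu\le\rho$ and $w$ is nondecreasing, (11) yields an expansion $F=\sum\hat c_\beta Q_\beta$ on the polydisc with

$$
\sum_\beta|\hat c_\beta|\rho^{|\beta|}e^{\eta w(\beta)}\le K.
$$

By orthogonality, and because $|P_q|\le1$ on $[-1,1]$,

$$
|\hat c_\beta|\le s^{-\beta}\prod_\nu(2\beta_\nu+1)\,\mu\le K^{w(\beta)}\mu.
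$$

Separate the terms of cost at most $b$ from the others, and use the count in (11). For some $K_2\ge2$ and every integer $b\ge1$, we get

$$
S_T\le K_2^b\mu+Ke^{-\eta b}.
$$

If $0<\mu\le K_2^{-2}$, take $b=\lfloor\log(1/\mu)/(2\log K_2)\rfloor$. If $\mu$ is larger, use $S_T\le K$. If $\mu=0$, let $b\to\infty$. This proves (14). With (13), it gives $\mu\ge\varepsilon^{C_2}$, which is (9).

*Step 3: a single simulation.* We use two known results.

- The geometric Kannan–Lovász–Simonovits lemma [20]. Let $E$ be a closed subset of a convex body equipped with the uniform probability, and let $\Lambda>1$. The *core* of $E$ consists of the points $\xi\in E$ such that $E$ occupies a fraction at least $1-1/\Lambda$ of every segment of the body with endpoint $\xi$. The core has probability at most $\mathbb P(E)^\Lambda$.
- The minimum modulus theorem [21, Ch. I, Theorem 11]. Let $\psi$ be holomorphic on $|z|\le2e$, with $\psi(0)=1$ and $|\psi|\le B$. Then $|\psi|\ge B^{-2-\log(12e\Lambda)}$ on the unit disc, outside a family of discs whose diameters sum to at most $1/\Lambda$.

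Put $\tau=\varepsilon^{C_2}/2$. Since $|G|\le2M$, we have $\mathbb P(|G|\ge\tau)\ge\tau/(2M)$. Choose $\Lambda$ with $2\le\Lambda\le K\log(1/\varepsilon)$ and $2^{-\Lambda}<\tau/(2M)$.

Suppose that $0<t\le\tau$ and that $E=\{|G|\ge t\}$ has probability at most $1/2$ in the cube $[-1,1]^{\mathcal E_T}$. Then some $\xi$ with $|G(\xi)|\ge\tau$ lies outside the core of $E$. So there is a segment $[\xi,\xi']$ of the cube on which $|G|<t$ on a fraction greater than $1/\Lambda$.

Because $\sigma(1+4e)<\rho$, the function

$$
\psi(z)=G(\xi+z(\xi'-\xi))/G(\xi)
$$

is holomorphic on $|z|\le2e$, and it is bounded there by $K/\tau$ by (11). The exceptional discs cannot cover the part of $[0,1]$ corresponding to $|G|<t$. Therefore

$$
t>\tau(\tau/K)^{2+\log(12e\Lambda)}.
$$

For $C$ large enough, $t=\varepsilon^{C\log\log(8/\varepsilon)}$ is at most $\tau$ and violates this inequality. This proves (10). ∎

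With more simulations, one set of tests works for all networks at once.

**Theorem 2.** *Let $C$ be as in Theorem 1. There is $C'$, depending only on the parameters of $\mathcal C$, with the following property. Let $0<\varepsilon,\zeta\le1/2$ and $T=\lceil C\log(1/\varepsilon)\rceil$. Draw $S\ge\varepsilon^{-C'}\log(2m/\zeta)$ independent copies of $U_T$. With probability at least $1-\zeta$, every pair of networks in $\mathcal C$ with $m$ inputs and distance at least $\varepsilon$ has an output difference of at least $\varepsilon^C/4$ on one of these tests.*

*Proof:* Put $\tau=\varepsilon^C$. Let $\mathcal G$ be the set of all functions $G$, as in the previous proof, with $\mathbb E|G|\ge\tau$.

By (11), each $G\in\mathcal G$ is uniformly within $\tau/16$ of the sum of its terms of cost at most $b$, for some $b=O(\log(1/\varepsilon))$. This sum has at most $K^b$ monomials, of degree at most $b$ in $mT2^T$ variables, with coefficients bounded by $K$. Round the coefficients to multiples of $\tau/(16K^b)$. The logarithm of the number of possible rounded polynomials is at most $\varepsilon^{-K}\log(2m)$.

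For each rounded polynomial that occurs, choose one element of $\mathcal G$ that produces it. These elements form a $\tau/4$-net of $\mathcal G$. Each satisfies $\mathbb P(|G|\ge\tau/2)\ge\tau/(4M)$.

By a union bound, for $C'$ large enough, with probability at least $1-\zeta$ every element of the net reaches $\tau/2$ in modulus on some test. Every element of $\mathcal G$ then reaches $\tau/4$. Apply (9). ∎

Suppose that the test outputs of an unknown network in $\mathcal C$ are recorded with accuracy $\varepsilon^C/10$. On the event of Theorem 2, any model in $\mathcal C$ that fits the records with the same accuracy is $\varepsilon$-bisimilar to the network. The records thus determine, up to a margin $\varepsilon$, whether the output stays in a given safe set for all admissible inputs and all times. This bounds the number of simulations, not the cost of finding or analyzing the model.

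## 4 Limits of Testing

### 4.1 The small gain threshold

A *quadratic network of gain $\Gamma$* is a system

$$
\dot x_i=-x_i+p_i(x)+b_iu_{l(i)},\qquad y=x_1,\qquad x(0)=0,
$$

with rational coefficients. Here $p_i=\sum_\beta p_{i\beta}x^\beta$ has degree at most two, has no constant term, and involves at most two states, both different from $x_i$. We require

$$
|b_i|+\sum_\beta|p_{i\beta}|\le1,\qquad\sum_\beta|\beta|\,|p_{i\beta}|\le\Gamma.
$$

The first inequality makes $[-1,1]^n$ invariant. The second gives (1) for $V_i=|x_i-x_i'|$ with unit weights. For fixed $\Gamma<1$, all these networks therefore lie in one class $\mathcal C$.

For $C>1$, let $\mathrm{GAP}(\Gamma,C)$ be the following promise problem. Given two quadratic networks of gain $\Gamma$ and an integer $1/\varepsilon\ge2$ written in unary, decide whether $d\ge\varepsilon$ or $d\le\varepsilon^C$.

**Theorem 3.** *Let $\Gamma\in(0,1)$ be rational.*

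1. *For some $C$, $\mathrm{GAP}(\Gamma,C)$ is solvable in deterministic polynomial time.*
2. *For every $C>1$, $\mathrm{GAP}(1,C)$ is NP-hard.*
3. *For some $c>0$, $\mathrm{GAP}(\Gamma,1+c)$ has no randomized polynomial time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* *Part 1.* We keep the notation of the proof of Theorem 1. Choose an integer $b=O(\log(1/\varepsilon))$ such that the terms of cost greater than $b$ contribute at most $\varepsilon^{C_1}/2$ to $F$ on the polydisc.

If $d\ge\varepsilon$, then (11) and (12) give an $\alpha$ with $w(\alpha)\le b$ and $|c_\alpha|\ge\varepsilon^{C_3}$. If $d\le\varepsilon^C$, then $\mu\le\varepsilon^C$. Applying (14) with $T=b$, and then Cauchy's estimate, gives

$$
|c_\alpha|\le(3/\rho)^bK\varepsilon^{cC}\le\varepsilon^{C_3}/2\quad\text{whenever }w(\alpha)\le b,
$$

provided that $C$ is large. It therefore suffices to compute all these coefficients within $\varepsilon^{C_3}/5$. The proof of Lemma 2 enumerates their indices in polynomial time.

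Fix one such $\alpha$. The Taylor coefficients $x_{i\beta}(t)$ with $\beta\le\alpha$ solve a closed differential equation on $[-b,0]$, with at most $2^b$ unknowns per state. In the norm $\max_i\sum_\beta|x_{i\beta}|\rho^{|\beta|}$, the solution stays in the unit ball by (8).

On the ball of radius two, the right side is $K$-Lipschitz and bounded by $Kb$. It does not depend on $t$ within dyadic intervals of length $2^{-b}$. Euler's method with a small dyadic step $h\le2^{-b}$ thus has error at most $he^{Kb}$. A step $h=\varepsilon^{O(1)}$ and $O(\log(1/\varepsilon))$ bits of precision suffice.

*A construction for parts 2 and 3.* Let $B$ be a $k$-linear form, $k\ge2$, given as the average of $2^J$ terms $s\,a^{(1)}_{i_1}\cdots a^{(k)}_{i_k}$ with $s\in\{0,\pm1\}$. Let $\|B\|$ be its maximum modulus when all variables lie in $[-1,1]$. Build a network as follows.

- Each variable has its own input and its own filter $\dot v=-v+u$.
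- Each term has a chain $\dot z_q=-z_q+\frac\Gamma2z_{q-1}v^{(q)}_{i_q}$ for $2\le q\le k$, where $z_1=v^{(1)}_{i_1}$. The last product is multiplied by $s$.
- The ends of the chains are combined by a complete binary tree of nodes $\dot x=-x+\frac\Gamma2(x'+x'')$, whose root is the output.

This is a quadratic network of gain $\Gamma$, and the construction also makes sense for $\Gamma=1$. Each node averages its driving signal over an exponentially distributed delay, and all chains have the same shape. Hence

$$
y(t)=(\Gamma/2)^{k-1}\Gamma^J\;\mathbb E\,B\big(v^{(1)}(t-\tau_1),\dots,v^{(k)}(t-\tau_k)\big)
$$

for a random vector of delays $(\tau_q)$, where signals are extended by zero to negative times. The filters stay in $[-1,1]$, and under constant inputs they converge to any prescribed values. The distance to a network with zero output is therefore

$$
d=(\Gamma/2)^{k-1}\Gamma^J\|B\|. \tag{15}
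$$

Håstad [22] proved the following for every $\zeta>0$. Given a system of linear equations modulo two, with exactly three variables in each, it is NP-hard to distinguish whether at least a fraction $1-\zeta$, or at most a fraction $1/2+\zeta$, can be satisfied.

In $\pm1$ variables, the satisfied fraction minus the unsatisfied fraction is an odd, multi-affine cubic form. Its maximum modulus on the cube is at least $1-2\zeta$ in the first case, and at most $2\zeta$ in the second. Let $B$ be the associated symmetric trilinear form. By polarization, its norm is between $1$ and $27/6$ times this maximum. Padding with zero terms to a power of two loses at most a factor two. So for every fixed $\beta\in(0,1/4)$, it is NP-hard to distinguish $\|B\|\ge1/4$ from $\|B\|\le\beta$.

*Part 2.* For $\Gamma=1$ and $k=3$, (15) gives $d=\|B\|/4$. Take $\varepsilon=1/16$ and $\beta=4\varepsilon^C$.

*Part 3.* Take $\beta=1/16$. Let $B$ have $N$ variables in each argument, and put $q=\max(3,\lceil\log_2N\rceil)$. The product of $q$ copies of $B$ in separate variables is a $3q$-linear form of norm $\|B\|^q$. Let $\tilde B$ be the average of $2^{11q}$ of its terms, drawn independently and uniformly.

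By Hoeffding's inequality, the two forms differ by at most $16^{-q}$ at all sign vectors, except with probability at most $2^{3qN+1}\exp(-2^{3q-1})<1/100$. Outside this event, $\|\tilde B\|\ge4^{-q}/2$ in the first case, and $\|\tilde B\|\le2\cdot16^{-q}$ in the second.

Apply (15) to $\tilde B$. The prefactor is $\Gamma_q=(\Gamma/2)^{3q-1}\Gamma^{11q}$. Put $1/\varepsilon=\lceil2\cdot4^q/\Gamma_q\rceil=2^{O(q)}$. In the first case $d\ge\varepsilon$. In the second,

$$
d\le8\cdot4^{-q}\varepsilon\le2^{-q}\varepsilon\le\varepsilon^{1+c}
$$

for some $c>0$ depending only on $\Gamma$. The reduction takes polynomial time. ∎

The hard networks are acyclic, so they do satisfy (1) strictly if the weights are allowed to grow with their size. The threshold concerns the small gain condition with uniformly bounded weights.

### 4.2 The role of analyticity

Consider $m=2^J$ filters $\dot v_l=-v_l+s_lu_l$ with signs $s_l=\pm1$, combined by the binary tree above. Its root is

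$$
x_1(t)=\frac{\Gamma^J}{m}\sum_ls_l\bar u_l(t), \tag{16}
$$

where $\bar u_l$ is $u_l$ passed through $J+1$ unit filters. For admissible inputs, $|\bar u_l|\le1$ and $\bar u_l$ is $2$-Lipschitz.

For $\Gamma=1$ and $y=x_1$, the distance to the zero output is $1$, whereas $\mathbb E|y[U_T]|\le m^{-1/2}$ for every $T$. So (9) fails at unit gain, without any complexity assumption. The same tree shows that a bisimulation function and finitely many derivative bounds cannot replace analyticity.

**Theorem 4.** *Fix an integer $q\ge1$. In (16), take $\Gamma=1/2$ and the output $y=\max(0,x_1-\frac1{2m})^{q+1}$, whose first $q$ derivatives are bounded on the cube independently of $m$. For all signs, the distance to the zero output is $\varepsilon=(2m)^{-q-1}$.*

*Suppose that a randomized adaptive tester uses admissible inputs, observes the exact output, and distinguishes each of these networks from the zero network with success probability $2/3$. If it uses total simulated time at most $\Theta$, each run being counted as at least one time unit, then*

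$$
\Theta\ge\tfrac1{27}\exp\big(\varepsilon^{-1/(q+1)}/64\big).
$$

*Proof:* The supremum of $x_1$ is $1/m$, approached under the constant input $u=s$. This gives the distance.

Run the tester on the zero network, and then choose the signs uniformly at random, independently of the inputs it used. Sample each run on a grid of mesh $1/8$. There are at most $9\Theta$ grid points. At each of them, Hoeffding's inequality gives

$$
\mathbb P\Big(\frac1m\sum_ls_l\bar u_l\ge\frac14\Big)\le e^{-m/32}.
$$

If none of these events occurs, the average stays below $1/2$ at all times, so the output is identically zero. The tester then makes the same observations on both networks. Its success requires $9\Theta e^{-m/32}\ge1/3$. ∎

## 5 Conclusions

For input-affine analytic networks of bounded in-degree, a uniform small gain condition makes the worst-case output distance and the average distance under a random test comparable up to a fixed power, independently of size. Approximate bisimilarity can then be tested without covering the inputs or the states. For quadratic networks, the corresponding decision problem passes from polynomial time to NP-hard at unit gain.

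The exponents given by the proof are large, because of the analytic continuation, so the tests require high precision. Finding practical exponents, treating inputs that enter nonlinearly, and deciding whether the factor $\log\log(8/\varepsilon)$ in (10) is necessary are left open.

## References

[1] A. Girard. A composition theorem for bisimulation functions. Technical note, 2007; arXiv, 2013.

[2] A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control* 52, 2007.

[3] A. Girard and G. J. Pappas. Verification using simulation. *HSCC*, 2006.

[4] Z. Huang and S. Mitra. Proofs from simulations and modular annotations. *HSCC*, 2014.

[5] G. Pola, P. Pepe and M. D. Di Benedetto. Compositional symbolic models for networks of incrementally stable control systems. arXiv:1404.0048.

[6] P. S. Duggirala and M. Viswanathan. Parsimonious, simulation based verification of linear systems. *CAV*, 2016.

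[7] H. J. Sussmann. Single-input observability of continuous-time systems. *Math. Systems Theory* 12, 1979.

[8] E. D. Sontag and Y. Wang. Uniformly universal inputs. In *Analysis and Design of Nonlinear Control Systems*, Springer, 2008.

[9] E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. arXiv:math/0111135.

[10] N. Boullé, D. Halikias, S. E. Otto and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470.

[11] N. Musavi, Z. Guo, G. E. Dullerud and Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908.

[12] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.

[13] J. Heintz and C. P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.

[14] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

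[15] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* 46, 2017.

[16] A. Cohen, R. DeVore and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9, 2011.

[17] S. Dashkovskiy, B. S. Rüffer and F. R. Wirth. An ISS small-gain theorem for general networks. arXiv:math/0506434.

[18] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212.

[21] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.

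[22] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.
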